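\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\be}{\bm{\varepsilon}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Uniform Integrability of the OLS Estimators in High Dimensions,\\ and the Arithmetic of the Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asymptotic formulas for the risk of an estimator, or for the variance of its loss, require convergence of moments. For least squares with a random design this requires control of nearly singular designs, however improbable they are. In this paper we determine for which distributions of independent, identically distributed covariates all moments of the estimator converge to the normal moments, when the number of covariates is proportional to the sample size. There are two possibilities. Either the distribution function is H\"older continuous, or, after an affine change of units, the covariate takes its values in an algebraic number field and its Weil height has finite moments of all orders. The criterion is necessary and sufficient for every distribution with finite variance, apart from discrete distributions whose values generate an algebraic field of infinite degree. For example, Poisson covariates satisfy it and their logarithms do not. If a covariate takes the values $0$, $1$ and any transcendental number, some moment grows at least like $\exp(cn^2)$, although the estimator is asymptotically normal. When the criterion holds we also obtain the rate of the moment convergence.
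\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider the linear regression model with an intercept,
\begin{equation}
\label{eq.model}
\bm{Y}=\beta_0\bm{1}+\Z\bb+\be ,
\end{equation}
with design matrix $\X=(\bm 1,\Z)\in\mathbb{R}^{n\times p}$ and slopes $\bb=(\beta_1,\ldots,\beta_{p-1})^T$. We assume throughout that
(i) the entries of $\Z$ are independent and identically distributed (iid) with a fixed distribution $F$ of variance $0<\tau^2<\infty$;
(ii) $p=p_n<n$ and $p/n\to\gamma\in(0,1)$;
(iii) the errors are independent of each other and of $\Z$, with mean $0$, variance $\sigma^2>0$ and $\sup_i\E|\varepsilon_i|^r<\infty$ for every $r$; and
(iv) the $|\beta_j|$ are bounded uniformly in $j$ and $n$.
Let $\W=(\mathbf{I}_n-n^{-1}\bm 1\bm 1^T)\Z$ be the centered covariate matrix and $\W^+$ its Moore--Penrose inverse. The ordinary least squares (OLS) estimator of $\bb$, and its standardized first component, are
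\begin{equation}
\label{eq.xi}
\bm b=\W^+\bm Y,\qquad \xi_n\doteq\frac{\tau\sqrt{n-p}}{\sigma}\,(b_1-\beta_1).
\end{equation}
Assumption (iv) serves only to control the bias of $\bm b$ when $\X$ is rank deficient. For every $F$, the sequence $\xi_n$ converges in distribution to a standard normal random variable $\xi$; see Theorem \ref{theo.rate}.

\citet{AM2016}, motivated by cross validation, proved uniform integrability and moment convergence of the OLS estimators for fixed $p$ and a deterministic, asymptotically nonsingular design. For the sample mean they refined the result of \citet{Bahr1965}, obtaining the rate $n^{-1/2}$ for odd moments and $n^{-1}$ for even moments, and they asked how the design affects these rates. For a random design one must first decide whether the moments converge at all. This depends on the moments of $\|\W^+\|$, the reciprocal of the smallest nonzero singular value of $\W$.

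For normal covariates the expected risk is classical \citep{BF1983}. For general iid covariates the familiar limit $\sigma^2\gamma/(1-\gamma)$ concerns the prediction risk conditionally on the design \citep{HMRT2022}. The singular value bounds of \citet{RV2009} and \citet{T2016} leave an exceptional event of probability $e^{-cn}$ on which they say nothing, so they cannot be integrated. Indeed, sub-Gaussian tails do not ensure finite inverse moments \citep{SKS2026}.

The closest earlier work is that of \citet{M2022}. When $n$ exceeds a sufficiently large multiple of $p$, he bounds the moments of the inverse sample covariance matrix under a small-ball condition. He shows that the condition is necessary for such bounds, and verifies it for independent covariates with sufficiently regular distributions. \citet{ZL2026} study the tail of the risk for covariates with bounded densities. These conditions exclude every distribution with an atom, and hence all indicators, counts and rounded measurements.

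We show that for discrete covariates the answer is arithmetic. A discrete design can be nearly singular, without being singular, only if a polynomial in the values of the covariate is small but not zero. Diophantine approximation determines how small such a number can be, and its size must be compared with the probability of the design that produces it. We make this comparison in both directions and obtain a necessary and sufficient condition on $F$.

The rest of the paper has three sections. Section \ref{sec:UI} characterizes uniform integrability. Section \ref{sec:rate} deduces the same characterization for the convergence of moments, and shows that the rates $n^{-1/2}$ and $n^{-1}$ persist. Section \ref{sec:disc} discusses the results and the case that remains open.

\section{Uniform integrability under a random design}
\label{sec:UI}

The question of this section is: {\it For which distributions $F$ is every power of $|\xi_n|$ uniformly integrable?} Since a moment may be infinite for small $n$, we call a sequence uniformly integrable if it is so after finitely many terms are deleted. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $s(\mathbf A)=1/\|\mathbf A^+\|$. The positive constants $c$, $C$ do not depend on $n$ and may change from line to line.

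Let $a$ be an algebraic number with minimal polynomial $c_0\prod_{i=1}^m(x-a_i)$ over $\mathbb Z$. Its Weil height and its logarithmic height are
\[
H(a)=\Big(|c_0|\prod_{i=1}^m\max\{1,|a_i|\}\Big)^{1/m},\qquad h(a)=\log H(a).
\]
For a fraction in lowest terms, $H(u/v)=\max\{|u|,|v|\}$. We use the following standard facts \citep[Ch.~3]{W2000}. The length $\mathcal L(f)$ of a polynomial $f$ is the sum of the absolute values of its coefficients.
\begin{itemize}
\item[(H1)] If $a\neq0$ has degree at most $D$, then $h(1/a)=h(a)$ and $e^{-Dh(a)}\le|a|\le e^{Dh(a)}$.
\item[(H2)] If $0\ne f\in\mathbb Z[x_1,\ldots,x_m]$ has degree at most $N_i$ in $x_i$, then, for algebraic $a_1,\ldots,a_m$, $h(f(a_1,\ldots,a_m))\le\log\mathcal L(f)+\sum_iN_ih(a_i)$.
\item[(H3)] At most $C_DT^{D(D+1)}$ numbers of degree at most $D$ satisfy $H(a)\le T$.
\item[(H4)] If $a$ is a root of a nonzero $f\in\mathbb Z[x]$, then $H(a)\le\mathcal L(f)$.
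\end{itemize}

An affine change of units of the covariates multiplies $\W$ by a constant and changes at most the sign of $\xi_n$. Therefore, when $F$ is purely atomic, {\it we choose the units so that $0$ and $1$ are atoms}. We then denote by $K(F)$ the field generated over $\QQ$ by the atoms, and by $\pi_a$ the mass of the atom $a$.

\begin{definition}
\label{def.reg}
We call $F$ {\it regular} if one of the following holds.
\begin{itemize}
\item[(C)] There are $\alpha,C>0$ such that $F(x+t)-F(x)\le Ct^\alpha$ for all $x$ and all $t>0$.
\item[(A)] $F$ is purely atomic, $K(F)$ has finite degree over $\QQ$, and $\sum_a\pi_aH(a)^t<\infty$ for all $t>0$.
\end{itemize}
We call $F$ {\it exceptional} if it is purely atomic and $K(F)$ is algebraic of infinite degree over $\QQ$.
\end{definition}

The field $K(F)$ does not depend on which two atoms are sent to $0$ and $1$. By (H2), neither does condition (A).

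\begin{theorem}
\label{theo.UI}
If $F$ is not exceptional, the following are equivalent.
\begin{itemize}
\item[\rm(a)] $F$ is regular.
\item[\rm(b)] $\limsup_n\E(\sqrt n\,\|\W^+\|)^r<\infty$ for every $r>0$.
\item[\rm(c)] $|\sqrt n\,\bm\alpha_n^T(\bm b-\bb)|^r$ is uniformly integrable for every $r>0$ and all unit vectors $\bm\alpha_n$.
\item[\rm(d)] $|\xi_n|^r$ is uniformly integrable for every $r>0$.
\end{itemize}
If they fail, then either $\E(\xi_n^2)=\infty$ for all large $n$, or there is an $r$ such that $\E|\xi_n|^r\ge e^{n^2}$ for infinitely many $n$.
\end{theorem}

The proof occupies the next two subsections, which share two preliminary facts. First, let $\bm z_j$ be the $j$-th column of $\Z$, and let $\Pi_j$ be the projection onto the orthogonal complement of the other $p-1$ columns of $\X$. Then $\Pi_j\bm 1=\bm 0$ and, when $\X$ has full rank,
\begin{equation}
\label{eq.FWL}
b_j-\beta_j=\frac{\ip{\Pi_j\bm z_j}{\be}}{|\Pi_j\bm z_j|^2},\qquad
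\|\W^+\|^2\le\operatorname{tr}(\W^T\W)^{-1}=\sum_{j}|\Pi_j\bm z_j|^{-2}.
\end{equation}

Second, we use the theorem of \citet{T2016}. If $\mathbf A$ is an $n\times p$ matrix with iid entries from a fixed nondegenerate distribution, and $n\ge\delta p$ for a fixed $\delta>1$, then there are $c_1,c_2>0$ such that, for large $n$ and uniformly over deterministic matrices $\mathbf B$,
\[
\Pr\Big(\min_{|v|=1}|(\mathbf A+\mathbf B)v|\le c_1\sqrt n\Big)\le e^{-c_2n}.
\]
Take $\mathbf A=(\bm z_0,\Z)$, with an additional independent column $\bm z_0$, and $\mathbf B=(t\bm 1,\mathbf 0)$. Write $\W w=a\bm 1+\Z w$ for a unit vector $w$. The vector $(a/t,w)$ has norm at least one, and its image under $\mathbf A+\mathbf B$ tends to $\W w$ as $t\to\infty$. Fatou's lemma therefore gives
\begin{equation}
\label{eq.G}
\Pr(G^c)\le e^{-c_2n},\qquad\text{where } G\doteq\Big\{\min_{|w|=1}|\W w|\ge c_1\sqrt n\Big\}.
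\end{equation}
On $G$ the matrix $\X$ has full rank and $|\Pi_j\bm z_j|\ge c_1\sqrt n$.

\subsection{Sufficiency}

In view of \eqref{eq.G}, it is enough to show that the moments of $\|\W^+\|$ grow subexponentially. The main case is (A), so assume it for now and let $D$ be the degree of $K=K(F)$. Set $q=\max\{1/2,\max_a\pi_a\}<1$ and $t_n=(\log n)/(9D(D+1))$. By (H3), for large $n$,
\begin{equation}
\label{eq.small}
\sum_{a\in K:\ h(a)\le3t_n}h(a)\le\sqrt n .
\end{equation}
For a vector or matrix $x$ over $K$, let $L(x)$ be the sum of $h(a)$ over those entries $a$ of $x$ for which $h(a)>t_n$. All moments of the height are finite and $e^{t_n}$ is a power of $n$. Hence, for every fixed $\lambda>0$ and all large $n$,
\begin{equation}
\label{eq.L}
\E e^{\lambda L(\X)}\le\Big(1+\sum_{h(a)>t_n}\pi_aH(a)^\lambda\Big)^{np}\le2 .
\end{equation}

The next lemma says that a slab of appreciable probability cannot be very thin if its normal lies in the span of points of the slab of moderate height. The choice of a maximal set of coordinates is modeled on the dissociated-set arguments of inverse Littlewood--Offord theory \citep{TV2009}.

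\begin{lemma}
\label{lem.slab}
Under {\rm(A)} there is a constant $C_1$, depending only on $D$, such that the following holds for every $\delta\in(0,1)$ and all $n\ge n_0(\delta,F)$. Let $x_1,\ldots,x_m\in K^p$ be fixed, let $v$ be a unit vector in their real span, and let $\eta\ge\max_l|\ip{x_l}{v}|$. Let $x$ be distributed as a row of $\X$. If $k\ge1$ is an integer and $\Pr(|\ip xv|\le\eta)>2q^{k-1}$, then
\[
\log(1/\eta)\le C_1\Lambda,\qquad\text{where }\ \Lambda\doteq\delta kn+\sum_{l=1}^mL(x_l).
\]
\end{lemma}

\begin{proof}
By \eqref{eq.L} with $\lambda=1/\delta$, we have $\Pr(L(x)>\delta k)\le2e^{-k}\le q^{k-1}$. Thus the set
\[
S=\{y\in K^p:\ |\ip yv|\le\eta,\ L(y)\le\delta k\}
\]
satisfies $\Pr(x\in S)>q^{k-1}$. Let $J\subseteq\{1,\ldots,p\}$ be a maximal set such that no two distinct elements of $S$ agree outside $J$; the empty set has this property. Given the coordinates of $x$ outside $J$, the event $x\in S$ prescribes those in $J$, at most one of which is the intercept. So $\Pr(x\in S)\le q^{|J|-1}$, and $|J|<k$.

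By maximality, for each $j\notin J$ there are $y_j,y_j'\in S$ that agree outside $J\cup\{j\}$ and differ in coordinate $j$. Put $\lambda_j=1/(y_{jj}-y_{jj}')$ and $u_j=\lambda_j(y_j-y_j')$. The linear map
\[
w\mapsto\bar w\doteq w-\sum_{j\notin J}w_ju_j
\]
sends every vector to a vector supported on $J$. Let $\mathbf R$ be the $m\times|J|$ matrix with rows $\bar x_l$, that is,
\[
R_{li}=x_{li}-\sum_{j\notin J}x_{lj}\lambda_j(y_{ji}-y_{ji}'),\qquad i\in J .
\]

We bound the heights of the minors of $\mathbf R$. Regard the quantities $x_{li}$, $x_{lj}$, $\lambda_j$, $y_{ji}$, $y_{ji}'$ as separate variables. A minor is an integer polynomial in them, of total degree at most $3k$ and of length at most $(3p^2)^k$. It has degree at most one in each variable, because $\mathbf R$ is an affine function of that variable whose coefficient matrix has rank at most one.

Call a variable small if its value $a$ has $h(a)\le3t_n$, and large otherwise. Identify any small variables that have the same value. The polynomial has degree at most $3k$ in each of the resulting variables, so by \eqref{eq.small} they contribute at most $3k\sqrt n$ to the bound (H2). The large entries of the vectors $x_l$, $y_j$, $y_j'$ contribute at most $\sum_lL(x_l)+2p\delta k$. Finally,
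\[
h(\lambda_j)\le h(y_{jj})+h(y_{jj}')+\log2 ,
\]
and $t_n\ge\log 2$ for large $n$. If $\lambda_j$ is large, the greater of $h(y_{jj})$ and $h(y'_{jj})$ therefore exceeds $t_n$. It is then counted in $L$, so it is at most $\delta k$, and $h(\lambda_j)\le3\delta k$. Altogether, for large $n$, every minor has logarithmic height at most
\[
k\log(3p^2)+3k\sqrt n+5p\delta k+\sum_lL(x_l)\le6\Lambda .
\]
The same bound holds for each variable. By (H1), the variables, the minors and the reciprocals of the nonzero minors are all at most $e^{6D\Lambda}$ in absolute value. Also $n\le e^{\Lambda}$.

In the rest of this proof $C$ depends only on $D$. The vector $\bar v$ lies in the span of the $\bar x_l$, and $|\bar v|\le e^{C\Lambda}$. Cramer's rule, applied to a largest nonsingular square submatrix of $\mathbf R$, gives $\bar v=\sum_l\mu_l\bar x_l$ with $\sum_l|\mu_l|\le e^{C\Lambda}$. (If $\mathbf R$ is zero or empty, then $\bar v=0$.) Since $y_j,y_j'\in S$, we have $|\ip{u_j}v|\le2|\lambda_j|\eta$, and hence $|\ip{\bar x_l}v|\le e^{C\Lambda}\eta$. Therefore
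\[
1=\ip vv=\sum_{j\notin J}v_j\ip{u_j}v+\sum_l\mu_l\ip{\bar x_l}v\le e^{C\Lambda}\eta .\qedhere
\]
\end{proof}

The normal vector to which we wish to apply the lemma is random. We determine it from at most $p$ rows and test it on the others, as in sample compression arguments \citep{FW1995}.

\begin{proposition}
\label{prop.upper}
If $F$ is regular, then $\E\|\W^+\|^r\le e^{o(n)}$ for every $r>0$.
\end{proposition}

\begin{proof}
Assume (A). For any $y$, the slope part of $\X^+y$ is a least squares vector of slopes, and $\W^+y$ is the shortest such vector. So $\|\W^+\|\le\|\X^+\|$.

Let $I$ be a nonempty set of at most $p$ row indices, and suppose that the rows of the submatrix $\X_I$ are linearly independent. Put $s_I=s(\X_I)$ and choose, as a function of $\X_I$, a unit vector $v_I$ in its row space with $|\X_Iv_I|=s_I$. Let $\rho_I$ be the probability, given $\X_I$, that a new row falls in the slab $\{x:|\ip x{v_I}|\le ps_I\}$. Let $A_I$ be the event that $\X_I$ has independent rows and that all other rows of $\X$ fall in this slab. Then
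\[
\Pr(A_I\mid\X_I)\le\rho_I^{\,n-p}.
\]

Among the bases of the row space formed from rows of $\X$, let $I^*$ index one of maximal volume. By Cramer's rule every row is a combination of these rows with coefficients in $[-1,1]$, so $A_{I^*}$ occurs. In particular $\rho_{I^*}>0$ almost surely. Moreover, $\X$ and $\X_{I^*}$ have the same row space, and $|\X_{I^*}v|\le|\X v|$ for all $v$. Hence $\|\X^+\|\le1/s_{I^*}$.

When $\rho_I>0$, let $k_I$ be the least positive integer $k$ with $\rho_I>2q^{k-1}$. Then $\rho_I\le2q^{k_I-2}$, and Lemma \ref{lem.slab} gives
\begin{equation}
\label{eq.sI}
s_I^{-r}\le p^r\exp\{C_1r(\delta k_In+L(\X_I))\}.
\end{equation}
There are $k_0$ and $c_3>0$, depending only on $q$ and $\gamma$, such that $(2q^{k-2})^{n-p}\le2^{-n}e^{-c_3kn}$ for all $k>k_0$ and all large $n$. Take $\delta$ so small that $C_1r\delta\le c_3$. On the event $k_{I^*}\le k_0$ we use \eqref{eq.sI} directly. On its complement we sum over the possible values of $I^*$ and condition on $\X_I$. With \eqref{eq.L}, this gives, for large $n$,
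\[
\E\|\X^+\|^r\le p^re^{C_1r\delta k_0n}\E e^{C_1rL(\X)}+p^r\sum_I2^{-n}\E e^{C_1rL(\X_I)}\le4p^re^{C_1r\delta k_0n}.
\]
Since $C_1$ and $k_0$ do not depend on $\delta$, which is arbitrarily small, the result follows.

Assume now (C). Then $\X$ has full rank almost surely. Condition on all columns except $\bm z_j$, and let the rows of $\mathbf U$ be an orthonormal basis of the range of $\Pi_j$. Choose a set $J$ of $n-p+1$ columns of $\mathbf U$ that maximizes $|\det\mathbf U_J|$. The entries of $\mathbf U_J^{-1}\mathbf U$ lie in $[-1,1]$, so $\|\mathbf U_J^{-1}\|=\|\mathbf U_J^{-1}\mathbf U\|\le n$. If $|\mathbf U\bm z_j|\le t$, each coordinate of $\bm z_j$ in $J$ is thus within $nt$ of a value determined by the coordinates outside $J$. Hence
\[
\Pr(|\Pi_j\bm z_j|\le t)\le(Cnt)^{\alpha(n-p+1)}.
\]
Integration gives $\E|\Pi_j\bm z_j|^{-r}\le2(Cn)^r$ once $\alpha(n-p+1)\ge2r$. By \eqref{eq.FWL}, $\E\|\W^+\|^r$ grows at most polynomially.
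\end{proof}

\begin{proof}[Proof of {\rm(a)}$\Rightarrow${\rm(b)}$\Rightarrow${\rm(c)}$\Rightarrow${\rm(d)} in Theorem \ref{theo.UI}]
Under (a), Proposition \ref{prop.upper}, relation \eqref{eq.G} and the Cauchy--Schwarz inequality give
\begin{equation}
\label{eq.bad}
\E\big(\|\W^+\|^r;G^c\big)\le e^{-c_2n/3}
\end{equation}
for large $n$. On $G$ we have $\sqrt n\|\W^+\|\le1/c_1$, so (b) follows.

Next, $\bm b-\bb$ is the sum of $\W^+\be$ and a bias term, which vanishes on $G$ and has norm at most $|\bb|\le C\sqrt n$. As in \citet{AM2016}, the Marcinkiewicz--Zygmund and Minkowski inequalities give $\E(|\bm\alpha_n^T\W^+\be|^r\mid\Z)\le C\|\W^+\|^r$ for $r\ge2$. By (b) and \eqref{eq.G}, every absolute moment of $\sqrt n\,\bm\alpha_n^T(\bm b-\bb)$ is eventually bounded. This proves (c), and (d) follows by taking the first coordinate vector.
\end{proof}

\subsection{Necessity}

To bound moments from below we exhibit nearly singular designs and compute their probability. Let $\M$ be the square matrix formed by the first $p-1$ rows of $\Z$. Let $\Omega$ be the event that $\M$ is nonsingular and all other rows of $\Z$ are zero.

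\begin{lemma}
\label{lem.lower}
For $r\ge2$, $\E|\xi_n|^r\ge(\tau^2/p)^{r/2}\E(s(\M)^{-r};\Omega)$.
\end{lemma}

\begin{proof}
Let $\Omega'$ be the event that $\X$ has full rank. On it $\bm b-\bb=\W^+\be$, and the coordinates of this vector are exchangeable. This and Jensen's inequality, applied conditionally on $\Z$, give
\[
\E|b_1-\beta_1|^r\ge p^{-r/2}\E(|\W^+\be|^r;\Omega')\ge p^{-r/2}\sigma^r\E(\|\W^+\|^r;\Omega').
\]
Now $\Omega\subseteq\Omega'$, and on $\Omega$ we have $|\W w|\le|\Z w|=|\M w|$ for all $w$. Hence $s(\W)\le s(\M)$ on $\Omega$. Since $n-p\ge1$, the result follows.
\end{proof}

We first treat the distributions that have a continuous part. The atomless case is a version of the necessity of the small-ball condition in \citet{M2022}.

\begin{proposition}
\label{prop.cont}
If $F$ is not purely atomic and does not satisfy {\rm(C)}, then $\E(\xi_n^2)=\infty$ whenever $p\ge3$.
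\end{proposition}

\begin{proof}
Suppose that $F$ has no atoms. Then $\X$ has full rank almost surely, and \eqref{eq.FWL} gives $\E(\xi_n^2)=\tau^2(n-p)\E|\Pi_1\bm z_1|^{-2}$. If all entries of $\bm z_1$ lie in $(x,x+t]$, then $|\Pi_1\bm z_1|^2\le nt^2$. Hence $(F(x+t)-F(x))^n\le n\tau^{-2}\E(\xi_n^2)\,t^2$, and a finite second moment would imply (C).

Suppose now that $F$ has an atom, which we place at $0$. Choose a bounded Borel set $S$ of positive mass that is bounded away from $0$ and contains no atoms. With positive probability, the diagonal and the upper left $2\times2$ block of $\M$ have entries in $S$, while all other entries of $\Z$ vanish. On this event $s(\M)\le C|T-T'|$, where $T=M_{11}/M_{12}$ and $T'=M_{21}/M_{22}$. Conditionally, $T$ and $T'$ are iid, bounded and atomless, so $\M$ is almost surely nonsingular. Dividing their range into intervals of length $t<1$ and using the Cauchy--Schwarz inequality gives $\Pr(|T-T'|\le t)\ge ct$. Thus $\E|T-T'|^{-2}=\infty$, and Lemma \ref{lem.lower} applies.
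\end{proof}

For purely atomic $F$ we write a computation with the atoms as a linear system whose coefficients are atoms. Such encodings are familiar from \citet{V1979}; for ill-conditioned zero--one matrices see \citet{AV1997}. Dirichlet's box principle will make the outcome as small as $e^{-cp^2}$. This is the same scale as the probability of a prescribed design.

\begin{definition}
A {\it $k$-chain} is a sequence $u_1=1$, $u_i=-a_iu_{j(i)}$, $i=2,\ldots,k$, where $j(i)<i$ and each $a_i$ is an atom. Its {\it weight} is $\omega=\prod_{i=2}^k\pi_{a_i}$. It is {\it free} if $\sum_im_iu_i\ne0$ for all integers $m_i$, not all zero, with $|m_i|<2^k$.
\end{definition}

\begin{lemma}
\label{lem.chain}
Let $F$ be purely atomic. Suppose that there is a free $k$-chain of weight $\omega$, where $\pi_1k^2\ge1$ and $7k<p$. Then, for $r\ge2$ and with $C$ depending only on $F$,
\begin{equation}
\label{eq.lower}
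\log\E|\xi_n|^r\ge(r-1)k^2\pi_1\log\frac1{\pi_1}-np\log\frac1{\pi_0}+\log\omega-Crp .
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell=\lfloor\pi_1k^2\rfloor$. There are $N=\binom{k^2}{\ell}\ge\max\{2,\pi_1^{-\ell}\}$ zero--one matrices $B$ of size $k\times k$ with exactly $\ell$ ones. Define
\[
f(B)=\sum_{j=1}^k\sum_{i=1}^k(-2)^{k-j}B_{ji}u_i,\qquad U=\max_i|u_i| .
\]
If $B\ne B'$, the coefficients of the $u_i$ in $f(B)-f(B')$ are integers of absolute value less than $2^k$, and they are not all zero. Since the chain is free, $f$ is injective. Its values lie in $[-k2^kU,k2^kU]$, and at least half of the $N-1$ gaps between consecutive values are at most twice the average gap. Hence at least $N/4$ pairs $(B,B')$ satisfy
\begin{equation}
\label{eq.pair}
0<|f(B)-f(B')|\le k2^{k+3}U/N .
\end{equation}

Fix such a pair. Introduce unknowns $x_1,\ldots,x_k$, with the equations $x_i+a_ix_{j(i)}=0$ for $i\ge2$. For $j=1,\ldots,k$ introduce unknowns $y_j,g_j,w_j$, with the equations
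\[
y_j+y_{j-1}+w_{j-1}+\sum_{i=1}^kB_{ji}x_i=0,\qquad g_j+y_j=0,\qquad w_j+g_j=0,
\]
where the terms $y_0$ and $w_0$ are omitted. Do the same for $B'$, with unknowns $y_j',g_j',w_j'$. Add $p-1-7k$ further unknowns, each with an equation setting it equal to zero. We now have $p-2$ equations in $p-1$ unknowns, and they determine all the unknowns from $x_1$. For $x_1=1$ we get $x_i=u_i$ and $w_j=y_j$, so that $y_k=-f(B)$ and $g_k'=f(B')$.

Append the last equation $y_k+g_k'=0$, and let $\M(B,B')$ be the matrix of the whole system. It is nonsingular because $f(B)\ne f(B')$. The vector obtained from $x_1=1$ has norm at least $U$, and its image has norm $|f(B)-f(B')|$. By \eqref{eq.pair},
\[
s(\M(B,B'))\le k2^{k+3}/N .
\]
The entries of $\M(B,B')$ consist of $a_2,\ldots,a_k$, at most $2\ell+3p$ ones, and zeros. Distinct pairs give distinct matrices. Therefore
\[
\E(s(\M)^{-r};\Omega)\ge\frac N4\Big(\frac N{k2^{k+3}}\Big)^r\omega\,\pi_1^{2\ell+3p}\pi_0^{np}.
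\]
Since $N^{r+1}\pi_1^{2\ell}\ge\pi_1^{-(r-1)\ell}$, Lemma \ref{lem.lower} gives \eqref{eq.lower}.
\end{proof}

Let $\Delta(t)$ be the dimension over $\QQ$ of the algebra generated by the atoms of mass at least $e^{-t}$. If some atom is transcendental, then $\Delta(t)=\infty$ for large $t$.

\begin{proposition}
\label{prop.atomic}
Let $F$ be purely atomic. Suppose that either
\begin{itemize}
\item[\rm(1)] $\limsup_{t\to\infty}\Delta(t)/t>0$, or
\item[\rm(2)] $K(F)$ has finite degree and $\sum_a\pi_aH(a)^t=\infty$ for some $t$.
\end{itemize}
Then there is an $r$ such that $\E|\xi_n|^r\ge e^{n^2}$ for infinitely many $n$.
\end{proposition}

\begin{proof}
It suffices to find a constant $A$ such that, for infinitely many $k$, there is a free $k$-chain of weight at least $e^{-Ak^2}$. Indeed, for $n=\lceil8k/\gamma\rceil$ and large $k$ we have $p>7k$. The right side of \eqref{eq.lower} is then at least $(c(r-1)-C)n^2-Crn$, with $c$ and $C$ independent of $r$. For a suitable fixed $r$ this eventually exceeds $n^2$.

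Under (1) there is an $A$ such that $\Delta(Ak)\ge k$ for infinitely many $k$. Fix such a $k$. Suppose that $u_1=1,\ldots,u_i$, with $i<k$, have been chosen linearly independent over $\QQ$. Their span contains $1$ and has dimension less than $\Delta(Ak)$. It therefore cannot be stable under multiplication by all atoms of mass at least $e^{-Ak}$. Choose such an atom $a$, and an index $j\le i$, for which $au_j$ is outside the span, and put $u_{i+1}=-au_j$. The resulting $k$-chain is linearly independent, hence free, and its weight is at least $e^{-Ak^2}$.

Under (2) there is an $A>0$ such that $\pi_a>H(a)^{-A}$ for infinitely many atoms. Otherwise, by (H3), all moments of the height would be finite. The heights of these atoms are unbounded, again by (H3). For such an atom put $k=\lfloor\log_4H(a)\rfloor$ and $u_i=(-a)^{i-1}$. A nontrivial relation with $|m_i|<2^k$ would give $H(a)<k2^k\le4^k$ by (H4), contrary to the choice of $k$. So the chain is free, and its weight is $\pi_a^{k-1}\ge4^{-Ak^2}$.
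\end{proof}

\begin{proof}[End of the proof of Theorem \ref{theo.UI}]
Let $F$ be neither regular nor exceptional. If it is not purely atomic, Proposition \ref{prop.cont} applies. If it is purely atomic and has a transcendental atom, case (1) of Proposition \ref{prop.atomic} applies. Otherwise $K(F)$ has finite degree, and case (2) applies. This proves the last assertion of the theorem, and with it (d)$\Rightarrow$(a).
\end{proof}

\begin{example}
\label{ex.finite}
A distribution on finitely many points $a_0,\ldots,a_m$ is regular exactly when all the ratios $(a_i-a_0)/(a_1-a_0)$ are algebraic. Thus covariates with the levels $1,2,3$ are regular. Their logarithms are not, since $\log3/\log2$ is transcendental by the Gelfond--Schneider theorem.
\end{example}

\begin{example}
An integer-valued covariate is regular exactly when all its moments are finite. Condition (C), in contrast, places no restriction on the tails. So a Student covariate with five degrees of freedom is regular, and it ceases to be regular when it is rounded to the nearest integer.
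\end{example}

\begin{example}
\label{ex.Poisson}
If $T$ is a Poisson variable, then $T$ and $1/(1+T)$ are regular, while $\log(1+T)$ is not. The distribution of $\sqrt T$ is exceptional, but Proposition \ref{prop.atomic} shows that uniform integrability fails for it too. Indeed, for large $t$ all atoms $\sqrt m$ with $m\le\sqrt t$ have mass at least $e^{-t}$, and the square roots of $j$ distinct primes generate a field of degree $2^j$. Hence $\Delta(t)/t\to\infty$.
\end{example}

\begin{remark}
\label{rem.mse}
The divergence can occur already for the mean squared error. If a purely atomic $F$ has a transcendental atom $\theta$, then $u_i=(-\theta)^{i-1}$ is a free $k$-chain for every $k$. Taking $k=\lfloor(p-1)/7\rfloor$ in \eqref{eq.lower} gives, for $r\ge2$,
\[
\liminf_{n\to\infty}\frac{\log\E|\xi_n|^r}{n^2}\ge\frac{(r-1)\gamma^2}{49}\,\pi_1\log\frac1{\pi_1}-\gamma\log\frac1{\pi_0}.
\]
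Let $0,1,\theta$ have masses $1-2\delta,\delta,\delta$. For every $\gamma$, the right side is positive at $r=2$ when $\delta$ is small enough. Then $\E(\xi_n^2)\ge e^{cn^2}$ for all large $n$, although the covariates take only three values.
\end{remark}

\section{On the convergence of the moments and its rate}
\label{sec:rate}

We now pass from uniform integrability to the moments themselves. The distinction between odd and even orders comes from counting partitions, as it does for the sample mean in \citet{AM2016}.

\begin{theorem}
\label{theo.rate}
For every $F$, $\xi_n$ converges in distribution to $\xi\sim N(0,1)$. If $F$ is not exceptional, then $\E(\xi_n^r)\to\E(\xi^r)$ for all positive integers $r$ if and only if $F$ is regular. If $F$ is regular and has a finite fourth moment, then
\[
\E(\xi_n^r)-\E(\xi^r)=
\begin{cases}
O(n^{-1/2})&\text{for odd } r,\\
O(n^{-1})&\text{for even } r.
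\end{cases}
\]
\end{theorem}

\begin{proof}
Put $d=n-p$, $w=\Pi_1\bm z_1/(\tau\sqrt d)$, $Q=|w|^2$ and $V=\sum_iw_i^4$. On $G$ we have $Q\ge c$, and \eqref{eq.FWL} gives $\xi_n=Q^{-1/2}\ip u\be/\sigma$ with $u=w/|w|$.

Given $\Z$, the variable $\ip u\be/\sigma$ has mean $0$ and variance $1$. Its third cumulant is $O((\sum u_i^4)^{1/2})$, and each higher cumulant is $O(\sum u_i^4)$. On $G$ we have $\sum u_i^4\le\min\{1,CV\}$. Expand its $r$-th moment over the partitions of $\{1,\ldots,r\}$ without singletons. The partitions into pairs contribute $\E(\xi^r)$. Every other partition has a block of size at least three. If $r$ is even, it has either a block of size at least four or two blocks of size three. Hence, on $G$,
\begin{equation}
\label{eq.cond}
\E(\xi_n^r\mid\Z)=Q^{-r/2}\E(\xi^r)+O\big(\min\{1,V\}^{\nu}\big),
\end{equation}
where $\nu=1/2$ for odd $r$ and $\nu=1$ for even $r$.

Let $G'\supseteq G$ be the event that $\Pi_1$ has rank $d+1$; it does not involve $\bm z_1$. Since $\Pi_1\bm 1=\bm 0$, we may center the entries of $\bm z_1$. Suppose first that $F$ has a finite fourth moment. The usual formulas for linear and quadratic forms give, on $G'$,
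\begin{equation}
\label{eq.QV}
\E(Q\mid\Pi_1)=1+\frac1d,\qquad\Var(Q\mid\Pi_1)\le\frac Cd,\qquad
\E(V\mid\Pi_1)\le\frac C{d^2}\sum_i(\Pi_1)_{ii}^2\le\frac Cd .
\end{equation}
On $G$ we have $Q^{-r/2}=1-\frac r2(Q-1)+O((Q-1)^2)$. By \eqref{eq.G}, \eqref{eq.QV} and the Cauchy--Schwarz inequality, $\E(|Q-1|;G'\setminus G)$ is exponentially small. So $\E(Q^{-r/2};G)=1+O(n^{-1})$, and \eqref{eq.cond} yields
\begin{equation}
\label{eq.onG}
\E(\xi_n^r;G)=\E(\xi^r)+O(n^{-\nu}).
\end{equation}

If $F$ has only a finite variance, split each centered entry of $\bm z_1$ into a bounded centered part and a centered remainder of variance at most $\delta^2$. Correspondingly $w=w'+w''$, with $\E(|w''|^2;G')\le2\delta^2/\tau^2$. The bounded part has a standard deviation $\tau'$ within $\delta$ of $\tau$. The formulas leading to \eqref{eq.QV} show that $|w'|\to\tau'/\tau$ and $\sum_i(w_i')^4\to0$ in probability. Since $\delta$ is arbitrary, $Q\to1$ and $V\to0$ in probability. Bounded convergence in \eqref{eq.cond} now gives $\E(\xi_n^r;G)\to\E(\xi^r)$ for every $F$. As $\Pr(G)\to1$, the method of moments proves asymptotic normality.

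Finally, $|\xi_n|\le C\sqrt n\,(\|\W^+\||\be|+|\bb|)$. If $F$ is regular, \eqref{eq.G}, \eqref{eq.bad} and the independence of $\be$ and $\Z$ show that $\E(|\xi_n|^r;G^c)$ is exponentially small. This gives the convergence of the moments, and \eqref{eq.onG} gives the rates. Conversely, convergence of all even moments implies (d) of Theorem \ref{theo.UI}, and hence regularity.
\end{proof}

\begin{remark}
The estimates above hold uniformly over the slopes. Summing them shows that, for regular $F$, the unconditional risk satisfies $\tau^2\E|\bm b-\bb|^2\to\sigma^2\gamma/(1-\gamma)$. Thus the formula for normal designs is valid for Bernoulli, binomial, Poisson and negative binomial covariates. By Remark \ref{rem.mse}, it is not valid for all covariates with three values.
\end{remark}

\section{Discussion}
\label{sec:disc}

When $p/n\to\gamma\in(0,1)$, the limiting distribution of an OLS slope depends on the distribution of the covariates only through its variance. We have shown that the convergence of its moments depends on much more. It holds for H\"older continuous distributions, and for distributions on a number field whose height has all moments. For every other distribution that is not exceptional, some moment is infinite or exceeds $e^{n^2}$ along a subsequence. Condition (C) is close to the small-ball theory of \citet{M2022}. The main new content is the necessity and sufficiency of the arithmetic condition (A).

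Two consequences concern the use of unconditional moments, for instance in cross validation. First, no condition on the tails and the concentration of the covariates that is stable under small perturbations of their values can cover the discrete case. By Example \ref{ex.finite}, moving one of three levels by an arbitrarily small amount can destroy the convergence or restore it. Second, the designs of Lemma \ref{lem.chain} are far too rare to appear in a simulation. A Monte Carlo study can therefore agree with the normal approximation while the true moment is enormous.

We have not characterized the exceptional distributions. For them Proposition \ref{prop.atomic} gives only the necessary condition $\Delta(t)=o(t)$, which is enough to settle the square roots of Poisson counts. Our criterion also concerns all orders simultaneously. For a discrete distribution that fails it, the least order at which the moments diverge remains to be determined.

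\end{document}
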